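# Minimax deconvolution of Beta-type densities from mixtures when the noise is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y_v=X_v+\epsilon_v$, $v\le n$, where $X_v$ follows a mixture of $m\ge2$ unknown densities with known varying weights. The noise density is ordinary smooth of order $\delta>1$ and is unknown, apart from its first $k\ge0$ moments. The components have the form $x^\alpha(1-x)^\beta u_d(x)$ on $[0,1]$, with known $\alpha,\beta\ge0$ and $u_d$ of Sobolev smoothness $s\ge\max(\alpha,\beta)+2$, and they satisfy a generic nondegeneracy condition. For independent observations and well-conditioned weights, we prove that the minimax mean integrated squared error is of order
$$n^{-\frac{2s}{2s+2\delta+2|\alpha-\beta|+1}}+n^{-\frac{2s+2k+1}{2s+2\delta+2\max(\alpha,\beta)}}.$$
The lower bound holds near any noise density of Laplace type. This determines exactly when, in these classes, knowing the noise improves the rate. We also give an upper bound under quadrant dependence.

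**Keywords** Density deconvolution · Unknown noise · Mixture · Minimax rate · Wiener–Hopf method · Quadrant dependence.

**Mathematics Subject Classification** 62G07, 62G20, 62C20.

## 1 Motivations

The observations are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\},\tag{1}$$
where $X_v$ and $\epsilon_v$ are independent, $\epsilon_v$ has density $g$, and $X_v$ has density $\sum_{d=1}^m w_d(v)f_d$. The weights are known and $m\ge2$. The components are of Beta type:
$$f_d=\omega u_d,\qquad \omega(x)=x^\alpha(1-x)^\beta\mathbf 1_{[0,1]}(x),\tag{2}$$
with known real exponents $\alpha,\beta\ge0$ and unknown smooth functions $u_d$. The goal is to estimate $f=(f_1,\dots,f_m)$ when **$g$ is unknown**, with no replicates and no sample of the noise.

For known $g$ and $m=1$, the optimal mean integrated squared error (MISE) is $n^{-2s/(2s+2\delta+1)}$; see Carroll and Hall (1988), Fan (1991) and Pensky and Vidakovic (1999). Using the weights of Maiboroda (1996), Chesneau (2010a) obtained this exponent for mixtures. Chesneau (2010b), our starting point, obtained the exponent $2s/(2s+2\delta+4)$ under pairwise positive quadrant dependence (PPQD). All these estimators divide by the Fourier transform of $g$.

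An unknown $g$ is usually handled with a noise sample (Johannes 2009) or with replicates (Li and Vuong 1998, Capitao-Miniconi et al. 2024). Without such data, one may assume that $g$ is known up to scale (Butucea and Matias 2005), that its transform is known near zero (Meister 2007), or that it is symmetric while the signal has no symmetric factor (Delaigle and Hall 2016). Gassiat et al. (2022) treat multivariate signals when the noise consists of two independent blocks, and find logarithmic rates. We know of no published minimax rate for (1) with unknown $g$.

We show that the mixture itself calibrates the noise, and we compute the cost. Under the assumptions of Sections 2 and 3, for independent data and well-conditioned weights, the minimax MISE is of order $r_n$, where
$$r_N=N^{-\frac{2s}{2s+2\delta+2|\alpha-\beta|+1}}+N^{-\frac{2s+2k+1}{2s+2\delta+2\max(\alpha,\beta)}}\tag{3}$$
and $k$ is the number of known noise moments. The two terms have different causes.

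- **Unequal edges.** An oscillation of the noise can be offset by an oscillation of the components, so that only the flatter edge reveals the change. The degree of ill-posedness rises from $\delta$ to $\delta+|\alpha-\beta|$, however many moments are known.
- **Flat edges.** A small differential operator can be moved from the noise to the components, and this is visible only very near the edges. The obstruction is finite dimensional. It disappears when enough moments are known.

The elimination of a common convolution factor under a coprimeness condition comes from multichannel blind deconvolution (Xu et al. 1995). Lee et al. (2018) give error bounds for finite filters, and Gohberg et al. (2007) study a continuous analogue of the resultant. Our analysis uses the classical Wiener–Hopf splitting, and edge functionals in the spirit of Goldenshluger et al. (2006). The new ingredients are the stability inequality of Proposition 2 and the two constructions that match it.

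Section 2 states the assumptions and Section 3 defines the classes of components. The estimator is built in Section 4. The results are in Section 5 and their proofs in Section 6.

## 2 Assumptions and notations

**Notations.** Replacing $Y_v$ by $1-Y_v$ if necessary, we take $\alpha\le\beta$ and put $\gamma=\beta-\alpha$. We write $\langle t\rangle=1+|t|$ and $\mathcal Fh(t)=\int h(x)e^{-itx}dx$. The transforms of $f,g,h,\zeta$ are denoted by $F,G,H,Z$.

The symbol $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|$ is the $\mathbb L^2$ norm. The product $x\cdot y=\sum_dx_dy_d$ is bilinear. Complex powers are principal, and $\mathbb C_\pm$ are the upper and lower half-planes.

**Assumptions on the weights.** Each $w(v)=(w_d(v))_{d\le m}$ is a probability vector, and $\Gamma_n=n^{-1}\sum_vw(v)w(v)^\top$ is invertible. Put
$$a(v)=\Gamma_n^{-1}w(v),\qquad \rho_n=\frac1n\sum_{v=1}^n|a(v)|^2=\operatorname{tr}\Gamma_n^{-1}.$$
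The weights are *well conditioned* if $\sup_n\rho_n<\infty$. This covers, for example, $m$ samples of comparable sizes from $m$ populations measured with the same instrument.

**Assumptions on $g$.** Fix $\delta>1$, an integer $k\ge0$, reals $\mu_1,\dots,\mu_k$ and constants $c_*,C_*>0$. The class $\mathcal G$ consists of the densities satisfying
$$\inf_{t\in\mathbb R}\langle t\rangle^{\delta}|G(t)|\ge c_*,\qquad \int x^{2k}g\le C_*,\qquad\int x^jg=\mu_j\quad(1\le j\le k).\tag{4}$$
For $k=0$ no moment is needed. The usual centred noise corresponds to $k=1$ and $\mu_1=0$.

For the lower bound only, we assume that $\mathcal G$ contains a density of Laplace type, in the following sense.

**(L)** There is a positive continuous $g_0\in\mathcal G$ for which both inequalities in (4) are strict and $|G_0(t)|\le C\langle t\rangle^{-\delta}$. Outside a compact set, $g_0$ is of class $\mathcal C^{\lceil\delta\rceil}$ and $|g_0^{(j)}|\le Cg_0$ for $j\le\lceil\delta\rceil$.

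Examples are the Laplace density, for $\delta=2$, and the symmetric Gamma densities with $G_0(t)=(1+t^2)^{-\delta/2}$.

**Assumptions on $Y_1,\dots,Y_n$.** We consider two cases.

**(I)** The observations are independent. We put $N=n/\rho_n$.

**(Q)** The observations are PPQD: $\mathbb P(Y_v>x,Y_l>y)\ge\mathbb P(Y_v>x)\mathbb P(Y_l>y)$ for all $x,y$ and $v\ne l$. Moreover $k\le1$, and $\operatorname{Cov}(Y_v,Y_l)\le b_{|v-l|}$ for all $v,l$, where $\sum_{j=0}^{n-1}b_j\le Cn^\theta$ and $\theta\in[0,1)$. We put $N=n^{1-\theta}/\rho_n$.

In both cases we assume $N\ge1$.

## 3 Sobolev classes and regular vectors

**Sobolev classes.** Let $W^s$ be the $\mathbb L^2$ Sobolev space of order $s$ on $[0,1]$. Its norm $\|u\|_{(s)}$ is the infimum of $\|\langle t\rangle^s\mathcal Fu\|$ over the extensions of $u$ to $\mathbb R$. Throughout,
$$s\ge\beta+2 .$$
Let $\mathcal D^s$ be the set of vectors of probability densities $f=\omega u$ with $u\in(W^s)^m$. Distances on $\mathcal D^s$ are measured between the factors $u$.

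**Regular vectors.** We call $f\in\mathcal D^s$ *regular* if

**(R1)** the entire functions $F_1,\dots,F_m$ have no common zero;

**(R2)** the vectors $u(0)$ and $u(1)$ are linearly independent.

**Proposition 1** *The regular vectors form an open dense subset of $\mathcal D^s$ for the norm $\|\cdot\|_{(s)}$.*

A nonempty class $\mathcal K$ of regular vectors is *admissible* if it is bounded in $W^s$ and closed in $\mathbb L^2$. It is then compact in $\mathbb L^2$. Every sufficiently small closed ball of $\mathcal D^s$ around a regular vector is admissible.

## 4 Estimator

Put
$$\widehat P(t)=\frac1n\sum_{v=1}^na(v)e^{-itY_v},\qquad P=\mathbb E\widehat P=GF .$$
For $V\in\mathbb C^m$, let $\Pi(V)=VV^*/|V|^2$, with $\Pi(0)=0$. The matrix $\Pi(P)=\Pi(F)$ does not depend on the noise, so we fit $\Pi(F)$ to $\Pi(\widehat P)$.

To use the known moments, let $\Theta_j$, $j\le k$, be the polynomial of degree $j$ with $\mathbb E\Theta_j(x+\epsilon_1)=x^j$. It depends only on $\mu_1,\dots,\mu_j$. Then $\widehat m_j=n^{-1}\sum_va(v)\Theta_j(Y_v)$ is unbiased for $\int x^jf$.

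The letter $S$ runs over $1,2,4,\dots$. Let $I_1=[0,2]$, and $I_S=[S,2S]$ for $S\ge2$. For a matrix function $\Delta$, define
$$\|\Delta\|_S=\|\Delta\|_{\mathbb L^2(I_S)},\qquad \|\Delta\|_S^*=\|\Delta\|_S+\sup_{l,\varphi}\Big|\int_{I_S}e^{ilt}\varphi(t)\Delta(t)\,dt\Big|.$$
The supremum is over $l\in\{-1,0,1\}$ and complex $\mathcal C^1$ functions with $|\varphi|\le1$ and $|\varphi'|\le1/S$ on $I_S$.

Put $\kappa=\alpha+\delta+3/2$. Let $\lambda(x)=x^{-\alpha-2}$ for $x\le1$ and $\lambda(x)=x^{-2\kappa-1}$ for $x\ge1$, and set
$$\mathcal N_T(\Delta)=\sum_S\lambda(S/T)\|\Delta\|_S,\qquad\mathcal N^*_T(\Delta)=\sum_S\lambda(S/T)\|\Delta\|^*_S .$$
Let $T_1$ and $T_2$ be the largest powers of two such that
$$T_1^{2s+2\delta+2\gamma+d_1}\le N,\qquad T_2^{2s+2\delta+2\beta+d_2}\le N,$$
where $(d_1,d_2)=(1,0)$ under (I) and $(d_1,d_2)=(3,3)$ under (Q). Finally, put
$$D=T_2^{-k-1}+\alpha T_2^{-\alpha-1/2}\sqrt{\log T_1},\qquad \mathcal M(\Delta)=T_1^{\gamma-\alpha-1}\mathcal N_{T_1}(\Delta)+D\,T_2^{\gamma-1}\mathcal N^*_{T_2}(\Delta).$$

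The estimator $\widehat f$ is a measurable minimizer over $\tilde f\in\mathcal K$ of
$$\mathcal C(\tilde f)=\mathcal M\big(\Pi(\tilde F)-\Pi(\widehat P)\big)+\sum_{j=1}^k\Big|\int x^j\tilde f-\widehat m_j\Big|.\tag{5}$$
It exists because the criterion is continuous on the compact set $\mathcal K$.

## 5 Upper and lower bounds

**Theorem 1** *Consider (1)–(2) with $m\ge2$, $0\le\alpha\le\beta$, $s\ge\beta+2$ and $\delta>1$. Let $\mathcal K$ be admissible. Under (I), there is a constant $C$ such that*
$$\sup_{f\in\mathcal K,\ g\in\mathcal G}\mathbb E\|\widehat f-f\|^2\le C\,r_N,$$
*with $r_N$ given by (3). Under (Q), the same risk is at most*
$$C\Big(N^{-\frac{2s}{2s+2\delta+2\gamma+3}}+N^{-\frac{2s+2k+1}{2s+2\delta+2\beta+3}}\Big).$$

**Theorem 2** *In the setting of Theorem 1, assume (I) and (L), and suppose that $\mathcal K$ has nonempty interior in $\mathcal D^s$. There is $c>0$ such that, for every $q\le m$, all weights and all large $n$,*
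$$\inf_{\check f_q}\ \sup_{f\in\mathcal K,\ g\in\mathcal G}\mathbb E\|\check f_q-f_q\|^2\ge c\,r_n ,$$
*where the infimum is over all estimators.*

**Corollary 1** *Under the assumptions of Theorem 2, with well-conditioned weights, the minimax MISE is of order $r_n$. If $g=g_0$ is known, it is of order $n^{-2s/(2s+2\delta+1)}$. The two orders coincide if and only if*
$$\alpha=\beta\quad\text{and}\quad\alpha\le k+1+\frac{(2k+1)(2\delta+1)}{4s}.$$

For example, take centred noise with $\delta=2$, and $s=6$. The known-noise rate is $n^{-12/17}$. With unknown noise, the rate is still $n^{-12/17}$ for $(\alpha,\beta)=(2,2)$. It becomes $n^{-12/19}$ for $(1,2)$ and $n^{-5/8}$ for $(4,4)$.

Under (Q) with $\alpha=\beta=0$, Theorem 1 gives the exponent $2s/(2s+2\delta+3)$. On admissible classes this improves the exponent of Chesneau (2010b), although $g$ is no longer known. We do not claim optimality under (Q).

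The estimator uses $s$, $\delta$, $\alpha$, $\beta$ and $\mathcal K$. Adaptation, efficient computation and the range $s<\beta+2$ are not treated here.

## 6 Proofs

Constants $C$, $c$ and those implied by $O(\cdot)$ depend only on the fixed parameters and classes. We fix an integer
$$r>\max(s,\ k,\ 2\kappa+1+\gamma).$$
In particular $r>\beta+\delta+2$. The standard facts that we use on Hardy spaces and the disc algebra are in Hoffman (1962).

**Lemma 1** *Let $f=\omega u$ with $u\in(W^{\beta+2})^m$. For real $|t|\ge1$,*
$$F(t)=\sum_{0\le j<\gamma+1}A_j(it)^{-\alpha-1-j}+Be^{-it}(-it)^{-\beta-1}+O\big(\|u\|_{(\beta+2)}|t|^{-\beta-2}\big).$$
*Here $A_0=\Gamma(\alpha+1)u(0)$, $B=\Gamma(\beta+1)u(1)$, and $A_j$ is a fixed linear combination of $u(0),\dots,u^{(j)}(0)$.*

**Proof of Lemma 1.** For $u\equiv1$ this is the classical endpoint expansion of a Fourier integral (Erdélyi 1956, Section 2.8). In general, extend $u$ to $\mathbb R$ and write
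$$2\pi F(t)=\int\mathcal F\omega(t-\tau)\,\mathcal Fu(\tau)\,d\tau .$$
By the Cauchy–Schwarz inequality, the region $|\tau|>|t|/2$ contributes to the remainder, and $\int\langle\tau\rangle^{\beta+1}|\mathcal Fu|\le C\|u\|_{(\beta+2)}$.

For $|\tau|\le|t|/2$, insert the expansion of $\mathcal F\omega$. Each term has an exponent $\nu\in[1,\beta+2)$ and contains the factor $(\pm it)^{-\nu}(1-\tau/t)^{-\nu}$. Expand $(1-\tau/t)^{-\nu}$ in powers $(\tau/t)^l$ with $l<\beta+2-\nu$. The error is $O(|\tau/t|^{\beta+2-\nu})$, which contributes to the remainder. Extending the resulting integrals to all $\tau$ costs the same amount.

It remains to use $\int(i\tau)^l\mathcal Fu=2\pi u^{(l)}(0)$ and $\int e^{i\tau}\mathcal Fu=2\pi u(1)$. □

Under (R2), let $e_-,e_+$ be the vectors in the span of $A_0,B$ such that
$$e_-\cdot A_0=e_+\cdot B=1,\qquad e_-\cdot B=e_+\cdot A_0=0 .$$

**Lemma 2** *Let $\omega u^0$ be regular and $M\ge\|u^0\|_{(\beta+2)}$. There is $\eta>0$ such that the following holds uniformly over $f=\omega u$ with $\|u\|_{(\beta+2)}\le M$ and $\|u-u^0\|\le\eta$. Condition (R2) holds, and there are vector functions $L_\pm$, analytic in $\mathbb C_\pm$ and continuous on its closure, with*
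$$L_\pm\cdot F=1,\qquad|L_-(z)|\le C\langle z\rangle^{\alpha+1},\qquad|L_+(z)|\le C|e^{iz}|\langle z\rangle^{\beta+1}.$$
*For real $|t|\ge1$,*
$$L_-(t)=(it)^{\alpha+1}\big(e_-+O(|t|^{-1})\big),\qquad L_+(t)=e^{it}(-it)^{\beta+1}\big(e_++O(|t|^{-1})\big).\tag{6}$$

**Proof of Lemma 2.** On the ball $\|u\|_{(\beta+2)}\le M$, the coefficients $A_j$ and $B$ are continuous for the $\mathbb L^2$ norm, by interpolation and Sobolev embedding. Hence (R2) holds near $u^0$, and $e_\pm$ are continuous there.

We first construct $L_+$. Put
$$e(z)=e_++\sum_{1\le l<\gamma+1}y_l(1-iz)^{-l}e_- .$$
Choose the scalars $y_l$ successively to cancel the coefficient of $(it)^{-l}$ in the expansion of $e(t)\cdot\sum_jA_j(it)^{-j}$ at infinity. This is possible because $e_-\cdot A_0=1$. The constant coefficient vanishes, so this product is $O(|t|^{-\gamma-1})$.

Define
$$\Psi_0(z)=e^{iz}(1-iz)^{\beta+1}e(z)\cdot F(z),\qquad\Psi_d(z)=e^{iz}F_d(z)\quad(1\le d\le m).$$
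By Lemma 1, on the real line $\Psi_0=1+O(\langle t\rangle^{-1})$ and $\Psi_d=O(\langle t\rangle^{-1})$ for $d\ge1$, uniformly near $u^0$. These functions grow at most polynomially in $\mathbb C_+$. By the Phragmén–Lindelöf principle they are bounded, so they are the Poisson integrals of their boundary values.

They therefore belong to the algebra of functions analytic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$, a copy of the disc algebra. They depend continuously on $u$ in the supremum norm, because they do so on bounded real intervals and their tails are uniformly controlled.

At $u^0$, the functions $\Psi_0,\dots,\Psi_m$ have no common zero, by (R1) and $\Psi_0(\infty)=1$. Hence they generate the unit ideal. Polynomials in $(1-iz)^{-1}$ are dense in the algebra. So there are fixed such polynomials $p_0,\dots,p_m$ for which $\Xi=\sum_dp_d\Psi_d$ satisfies $|\Xi-1|\le1/2$ for every $u$ near $u^0$. Set
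$$L_+(z)=\frac{e^{iz}}{\Xi(z)}\Big\{(1-iz)^{\beta+1}p_0(z)e(z)+\big(p_1(z),\dots,p_m(z)\big)\Big\}.$$
Since $\Xi(t)=p_0(\infty)+O(\langle t\rangle^{-1})$, this function has the stated properties.

For $L_-$, repeat the argument in $\mathbb C_-$ with $\Psi_0=(1+iz)^{\alpha+1}e_-\cdot F$, $\Psi_d=F_d$ and polynomials in $(1+iz)^{-1}$. □

By compactness, the conclusions of Lemma 2 hold uniformly on an admissible class. Together with Lemma 1, they give
$$c\langle t\rangle^{-\alpha-1}\le|F(t)|\le C\langle t\rangle^{-\alpha-1},\qquad t\in\mathbb R,\ f\in\mathcal K.\tag{7}$$

**Proof of Proposition 1.** Openness follows from Lemma 2, because $L_\pm\cdot F=1$ implies (R1).

Vectors with smooth positive $u_d$ are dense, so start from one of them. The density $\phi_y$ proportional to $\omega(x)e^{yx}$ has a transform proportional to $\mathcal F\omega(z+iy)$. Outside a countable set of real $y$, this transform vanishes at no zero of $F_1$, and $e^y\ne u_1(1)/u_1(0)$.

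Fix such a $y$ and replace $f_2$ by $(1-\eta)f_2+\eta\phi_y$. Each zero of $F_1$ excludes at most one value of $\eta$, and so does (R2). Hence the new vector is regular for arbitrarily small $\eta>0$. □

**Lemma 3** *For each $\eta>0$ there is $C_\eta$ such that, for all $T\ge1$ and $u\in W^s$,*
$$\|\mathcal F(\omega u)\|_{\mathbb L^2(|t|>T)}\le\eta\|\omega u\|+C_\eta T^{-s}\|u\|_{(s)} .$$

**Proof of Lemma 3.** Split $[0,1]$ into $J\le T$ equal cells. There is a piecewise polynomial $u_J$ of degree less than $s$ with $\|u-u_J\|\le CJ^{-s}\|u\|_{(s)}$. Put $\phi=\omega u_J$.

On a cell $K$, the variation of $\omega$ is at most $2\max_K\omega$, and $\omega\ge c\max_K\omega$ on the middle third. By equivalence of norms on polynomials, the supremum and total variation of $\phi\mathbf 1_K$ are at most $CJ^{1/2}\|\phi\mathbf 1_K\|$. Summing over the cells gives
$$\|\phi(\cdot+y)-\phi\|^2\le CJ|y|\,\|\phi\|^2,\qquad|y|\le1/J .$$
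Averaging over $y\in[0,1/T]$ and using Plancherel's theorem, we get $\|\mathcal F\phi\|_{\mathbb L^2(|t|>T)}\le C(J/T)^{1/2}\|\phi\|$.

Take $J=\lfloor c\min(\eta,1)^2T\rfloor$. If this is zero, $T$ is bounded in terms of $\eta$ and the claim is trivial. □

In Lemmas 4 and 5 and Proposition 2, we fix $f,\tilde f\in\mathcal K$ and put
$$h=\tilde f-f,\qquad\Delta=\Pi(\tilde F)-\Pi(F),\qquad E_\pm=L_\pm\cdot H,$$
where $L_\pm$ and $e_\pm$ are attached to $f$. Note that $\Delta(-t)=\overline{\Delta(t)}$.

On the real line, $H-\Delta\tilde F=\Pi(F)\tilde F-F$ is a scalar multiple of $F$. Since $L_\pm\cdot F=1$, it follows that
$$H-E_-F=\Delta\tilde F-(L_-\cdot\Delta\tilde F)F,\qquad E_+-E_-=(L_+-L_-)\cdot\Delta\tilde F.\tag{8}$$
In particular,
$$|H-E_-F|\le C\langle t\rangle^{-\alpha-1}|\Delta|,\qquad|E_+-E_-|\le C\langle t\rangle^{\gamma}|\Delta|.\tag{9}$$

The next lemma shows that $\Delta$ controls $H$ up to a polynomial multiple of $F$.

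**Lemma 4** *Let $T$ be a power of two. If $Q\in\mathbb L^2$ is supported in $[-4T,4T]$ and $\int t^jQ=0$ for $0\le j<r$, then*
$$\Big|\int E_-Q\Big|\le CT^{\gamma-\alpha-1}\mathcal N_T(\Delta)\,\|\langle t\rangle^{\alpha+1}Q\|.\tag{10}$$
*Moreover, there is a polynomial $p$ of degree less than $r$ such that*
$$\|H-pF\|_{\mathbb L^2(-2T,2T)}\le CT^{\gamma-\alpha-1}\mathcal N_T(\Delta).\tag{11}$$

**Proof of Lemma 4.** Let $\chi=\mathcal F^{-1}Q$, $Q^+=\mathcal F(\chi\mathbf 1_{x<0})$ and $Q^-=\mathcal F(\chi\mathbf 1_{x>0})$. Since $\chi^{(j)}(0)=0$ for $j<r$, we have
$$\|t^jQ^\pm\|\le\|t^jQ\|,\qquad 0\le j\le r,$$
and $(1\mp iz)^rQ^\pm$ belongs to the Hardy space $\mathcal H^2(\mathbb C_\pm)$.

Since $h$ is supported in $[0,1]$, Lemma 2 gives $|E_\pm(z)|\le C\langle z\rangle^{\beta+1}$ in $\mathbb C_\pm$. So $(1\mp iz)^{-r}E_\pm$ belongs to the same Hardy space. The product of two such functions has integral zero. Hence $\int E_\pm Q^\pm=0$, and
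$$\int E_-Q=-\int(E_+-E_-)\,Q^+.\tag{12}$$

For an integer $j\in[\alpha+1,r]$,
$$\|Q^+\|_{\mathbb L^2(\pm I_S)}\le CS^{-j}\|\langle t\rangle^jQ\|\le CT^{-\alpha-1}(S/T)^{-j}\|\langle t\rangle^{\alpha+1}Q\| .$$
Take $j=\lceil\alpha\rceil+1$ for $S\le T$ and $j=r$ for $S>T$. In both cases $(S/T)^{\gamma-j}\le\lambda(S/T)$, so (9) and (12) give (10).

By duality, (10) bounds the distance from $E_-$ to the polynomials of degree less than $r$ in $\mathbb L^2([-2T,2T],\langle t\rangle^{-2\alpha-2}dt)$. Also, by (9),
$$\|H-E_-F\|_{\mathbb L^2(-2T,2T)}\le CT^{-\alpha-1}\mathcal N_T(\Delta).$$
With (7), this proves (11). □

We now read the coefficients of $p$ from the left edge.

**Lemma 5** *There is a power of two $S_0$ such that, for $S\ge S_0$ and $0\le j<r$, there are linear functionals $\ell_{j,S}$ with the following properties:*

*(a) $\ell_{j,S}(t^lF)=\mathbf 1_{l=j}$ for $0\le l<r$;*

*(b) $|\ell_{j,S}(V)|\le CS^{\alpha+1/2-j}\|V\|_{\mathbb L^2(I_S)}$ for every vector function $V$;*

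*(c) $|\ell_{j,S}(H)|\le CS^{1/2-s-j}$ if $j\ge1$;*

*(d) $|\ell_{j,2S}(H)-\ell_{j,S}(H)|\le CS^{\gamma-1-j}\mathcal N_S^*(\Delta)$.*

**Proof of Lemma 5.** *Construction.* Choose $\varphi_j\in\mathcal C_c^\infty(1,2)$ with $\int t^l\varphi_j=\mathbf 1_{l=j}$ for all integers $-r\le l<r$. Put
$$m_j(V)=\frac1S\int(it)^{\alpha+1}\,e_-\cdot V(t)\,\varphi_j(t/S)\,dt .$$
By Lemma 1, $K(t):=(it)^{\alpha+1}e_-\cdot F(t)=1+O(1/t)$. So the matrix $M_{jl}=m_j((t/S)^lF)$ equals the identity plus $O(1/S)$.

For $S\ge S_0$, define $\ell_{j,S}=S^{-j}\sum_l(M^{-1})_{jl}m_l$. Then (a) holds, and
$$\ell_{j,S}(V)=\int(it)^{\alpha+1}\,e_-\cdot V\,\phi_{j,S}\,dt,\qquad\phi_{j,S}(t)=S^{-j-1}\big(\varphi_j(t/S)+O(1/S)\big)\mathbf 1_{I_S}(t).$$
This gives (b).

*Proof of (c).* Let $j\ge1$, and let $\psi_j$ be the Schwartz function $\mathcal F((it)^{\alpha+1}\varphi_j)$. Then
$$m_j(H)=S^{\alpha+1}\int e_-\cdot h(x)\,\psi_j(Sx)\,dx,$$
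and, for $0\le l<r$,
$$\int_0^\infty x^{\alpha+l}\psi_j(x)\,dx=\Gamma(\alpha+l+1)\int(it)^{-l}\varphi_j(t)\,dt=0 .$$
On $x\ge0$, the function $(1-x)^\beta\mathbf 1_{x\le1}e^{i\tau x}$ differs from its Taylor polynomial of degree $r-1$ at zero by at most $C\langle\tau\rangle^rx^r$. Therefore
$$\Big|S^{\alpha+1}\int\omega(x)e^{i\tau x}\psi_j(Sx)\,dx\Big|\le C\min(1,\langle\tau\rangle/S)^r .$$
Integrate in $\tau$ against the transform of an extension of $h/\omega$. The Cauchy–Schwarz inequality gives $|m_j(H)|\le CS^{1/2-s}$. In the same way, $|M_{j0}|=|m_j(F)|\le CS^{1/2-s}$.

The numbers $x_l=S^l\ell_{l,S}(H)$ are bounded, by (b) and (7). They satisfy
$$\sum_{l\ge1}M_{jl}x_l=m_j(H)-M_{j0}x_0=O(S^{1/2-s}),\qquad j\ge1 .$$
The matrix of this system is close to the identity, which proves (c).

*Proof of (d).* We have $L_-\cdot(H-E_-F)=0$. With (6) and (9), this gives
$$(it)^{\alpha+1}e_-\cdot H=E_-K+O(|\Delta|/t).$$
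Hence
$$\ell_{j,2S}(H)-\ell_{j,S}(H)=\int E_-Q+O\big(S^{-j-3/2}\mathcal N_S(\Delta)\big),\qquad Q=K(\phi_{j,2S}-\phi_{j,S}).$$
By (a), the moments of $Q$ of order less than $r$ vanish. Write $Q=Q_0+Q_1$, where
$$Q_0(t)=S^{-j-1}\varphi(t/S),\qquad\varphi(t)=2^{-j-1}\varphi_j(t/2)-\varphi_j(t).$$
The same moments vanish for $Q_0$, hence for $Q_1$. Since $Q_1=O(S^{-j-2})$ is supported in $[S,4S]$, (10) gives
$$\Big|\int E_-Q_1\Big|\le CS^{\gamma-j-3/2}\mathcal N_S(\Delta).$$

For $Q_0$ we use (12), with $Q_0^+(t)=S^{-j-1}\varphi^+(t/S)$. The Schwartz function $\mathcal F^{-1}\varphi$ vanishes to order $r$ at zero. Integration by parts therefore yields
$$|\varphi^+(x)|+\langle x\rangle|(\varphi^+)'(x)|\le C\langle x\rangle^{-r-1}.$$
By (6), (8) and Lemma 1, on each half-line $\pm t\ge1$,
$$E_+-E_-=\sum_{l=-1}^1e^{ilt}|t|^{l\gamma}\operatorname{tr}(C_l^\pm\Delta)+O(|t|^{\gamma-1}|\Delta|),$$
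where the $C_l^\pm$ are bounded constant matrices.

On $\pm I_{S'}$, bound the three main terms by the definition of $\|\cdot\|_{S'}^*$. Bound the remainder by the Cauchy–Schwarz inequality. The block $S'=1$ is handled directly by (9). We obtain
$$\Big|\int E_-Q_0\Big|\le CS^{-j-1}\sum_{S'}(S')^{\gamma}\langle S'/S\rangle^{-r}\|\Delta\|^*_{S'}\le CS^{\gamma-j-1}\mathcal N^*_S(\Delta).$$
This proves (d). □

**Proposition 2** *There is $T_0$ such that, for all powers of two $T_1,T_2\ge T_0$ and all $f,\tilde f\in\mathcal K$,*
$$\|h\|\le C\Big(T_1^{-s}+D\,T_2^{1/2-s}+\mathcal M(\Delta)+\sum_{j=1}^k\Big|\int x^jh\Big|\Big).$$

**Proof of Proposition 2.** Put
$$\mathcal E_1=T_1^{-s}+T_1^{\gamma-\alpha-1}\mathcal N_{T_1}(\Delta),\qquad\mathcal E_2=T_2^{1/2-s}+T_2^{\gamma-1}\mathcal N^*_{T_2}(\Delta),\qquad\mathcal E_3=\sum_{j=1}^k\Big|\int x^jh\Big|.$$

*Step 1: the edge functionals.* We claim that
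$$|\ell_{j,S}(H)|\le CT_2^{-j}\mathcal E_2\qquad\text{for }S\ge S_0\text{ and }1\le j\le\alpha+\tfrac12.\tag{13}$$
For $S\ge T_2$, this follows from Lemma 5(c).

For $S<T_2$, use (c) at $T_2$ and sum (d) over the scales $S\le S'<T_2$. Since $x^{\alpha+2}\lambda(x)$ is nonincreasing, $\mathcal N^*_{S'}\le(S'/T_2)^{\alpha+2}\mathcal N^*_{T_2}$. The resulting geometric sum has exponent $\beta+1-j>0$, and (13) follows.

*Step 2: the high coefficients.* Take $p=\sum_jp_jt^j$ from (11) with $T=T_1$. Write $\|\cdot\|_\circ$ for the norm of $\mathbb L^2(-T_1,T_1)$. By (7),
$$\|t^jF\|_\circ^2\le C\sum_{S_0\le S\le T_1}S^{2(j-\alpha-1/2)}.$$
By Lemma 5(a) and (b), for $S_0\le S\le T_1$,
$$S^{j-\alpha-1/2}|p_j|\le C\|H-pF\|_{\mathbb L^2(I_S)}+S^{j-\alpha-1/2}|\ell_{j,S}(H)|.\tag{14}$$
We use (14) in three ways.

- If $j>\alpha+1/2$, take $S=T_1$ and use (c). This gives $\|p_jt^jF\|_\circ\le C\mathcal E_1$.
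- If $j=\alpha+1/2$, square (14), sum over $S$ and use (13). This gives $\|p_jt^jF\|_\circ\le C(\mathcal E_1+T_2^{-j}\sqrt{\log T_1}\,\mathcal E_2)$. Note that $\alpha\ge1/2$ here.
- If $k<j<\alpha+1/2$, take $S=S_0$ and use (13). This gives $\|p_jt^jF\|_\circ\le C(\mathcal E_1+T_2^{-k-1}\mathcal E_2)$.

Let $p^0$ be the sum of the remaining terms of $p$, namely those with $j\le k$ and $j<\alpha+1/2$. For $H^0=H-p^0F$ we have proved
$$\|H^0\|_\circ\le C(\mathcal E_1+D\mathcal E_2).\tag{15}$$

*Step 3: the low coefficients.* By (7), $H^0\in\mathbb L^2$. It is the transform of a distribution supported in $[0,1]$, hence of an $\mathbb L^2$ function on $[0,1]$. So its derivatives at zero are $O(\|H^0\|)$.

The derivatives of $H$ at zero up to order $k$ are $O(\mathcal E_3)$, because $\int h=0$. Since $F(0)=(1,\dots,1)$, the Taylor expansion of $p^0F=H-H^0$ is a triangular system for the coefficients of $p^0$. Writing $|p^0|$ for their norm, we obtain
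$$|p^0|+\|H\|\le C(\|H^0\|+\mathcal E_3).\tag{16}$$
By Lemma 3 and (7), for any $\eta>0$ and all large $T_1$,
$$\|H^0\|_{\mathbb L^2(|t|>T_1)}\le\eta\big(\|H\|+|p^0|\big)+C_\eta T_1^{-s}.$$
Insert this and (15) in (16), and choose $\eta$ small. This gives $\|H\|\le C(\mathcal E_1+D\mathcal E_2+\mathcal E_3)$. □

**Proof of Theorem 1.** Since $\mathcal K$ is bounded, we may assume that $N$ is large. Proposition 2, the triangle inequality and $\mathcal C(\widehat f)\le\mathcal C(f)$ give
$$\|\widehat f-f\|\le C\big(T_1^{-s}+D\,T_2^{1/2-s}+\mathcal C(f)\big).\tag{17}$$
Put $\xi=\widehat P-P$ and $\widehat\Delta=\Pi(\widehat P)-\Pi(P)$, and write $[X]=(\mathbb E|X|^2)^{1/2}$. By (4) and (7), $|P(t)|\ge c\langle t\rangle^{1/2-\kappa}$.

The map $\Pi$ is bounded, homogeneous of degree zero and smooth away from zero. With $d\Pi_P$ its real differential, it follows that
$$|\widehat\Delta|+|d\Pi_P(\xi)|\le C\frac{|\xi|}{|P|},\qquad|\widehat\Delta-d\Pi_P(\xi)|\le C\frac{|\xi|^2}{|P|^2}.\tag{18}$$

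*Case (I).* Independence gives $\mathbb E|\xi(t)|^2\le N^{-1}$ and $\mathbb E|\xi(t)|^4\le CN^{-2}$. Thus $[\|\widehat\Delta\|_S]\le CN^{-1/2}S^\kappa$.

The densities of the $Y_v$ are uniformly bounded. So, for deterministic $\phi\in\mathbb L^2$ with compact support,
$$\mathbb E\Big|\int\phi\,\xi\Big|^2\le\frac1{n^2}\sum_v|a(v)|^2\,\mathbb E|\mathcal F\phi(Y_v)|^2\le CN^{-1}\|\phi\|^2.\tag{19}$$
For $x\in I_S$, let $\Lambda_l(x)=\int_{\min I_S}^xe^{ilt}\widehat\Delta(t)\,dt$. Apply (19) to the linear part in (18), and the fourth moment bound to the remainder. This yields
$$[\Lambda_l(x)]\le C\big(N^{-1/2}S^\kappa+N^{-1}S^{2\kappa}\big).$$
Integration by parts bounds the supremum in $\|\widehat\Delta\|_S^*$ by $\sum_l\big(|\Lambda_l(2S)|+S^{-1}\int_{I_S}|\Lambda_l|\big)$. Hence $[\|\widehat\Delta\|^*_S]$ satisfies the same bound.

We have $\kappa>\alpha+2$ and $T_2^\kappa\le N^{1/2}$. Summing over $S$ therefore gives
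$$[\mathcal N_{T_1}(\widehat\Delta)]\le CN^{-1/2}T_1^\kappa,\qquad[\mathcal N^*_{T_2}(\widehat\Delta)]\le CN^{-1/2}T_2^\kappa .$$
By (4), we also have $[\widehat m_j-\int x^jf]\le CN^{-1/2}$.

*Case (Q).* For a positively quadrant dependent pair $(Y,Y')$, including $Y=Y'$, and a real $\mathcal C^1$ function $\phi$, Newman (1980, Lemma 3) gives
$$|\operatorname{Cov}(\phi(Y),\phi(Y'))|\le\|\phi'\|_\infty^2\operatorname{Cov}(Y,Y').$$
As in Chesneau (2010b), $n^{-2}\sum_{v,l}|a(v)||a(l)|b_{|v-l|}\le C/N$. Thus $[\xi(t)]\le C|t|N^{-1/2}$. If $k=1$, we also get $[\widehat m_1-\int xf]\le CN^{-1/2}$.

Using (18), the bound $\|\cdot\|_S^*\le CS^{1/2}\|\cdot\|_S$ and $\kappa+3/2<2\kappa+1$, we obtain
$$[\mathcal N_{T_1}(\widehat\Delta)]\le CN^{-1/2}T_1^{\kappa+1},\qquad[\mathcal N^*_{T_2}(\widehat\Delta)]\le CN^{-1/2}T_2^{\kappa+3/2}.$$

*Conclusion.* In both cases, the choice of $T_1$ and $T_2$ gives $[\mathcal C(f)]\le C(T_1^{-s}+D\,T_2^{1/2-s})$. By (17),
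$$\mathbb E\|\widehat f-f\|^2\le C\big(T_1^{-2s}+T_2^{-2s-2k-1}+\alpha^2T_2^{-2s-2\alpha}\log T_1\big).$$
The last term is zero if $\alpha=0$. If $\alpha>0$, it is $O(T_1^{-2s})$, because
$$\frac{2s+2\alpha}{2s+2\alpha+2\delta+2\gamma+d_2}>\frac{2s}{2s+2\delta+2\gamma+d_1}.\tag{20}$$
The first two terms are the announced rates. □

For the lower bound, write $\|\phi\|_{g_0}^2=\int|\phi|^2/g_0$.

**Lemma 6** *Assume (L).*

*(a) If $\zeta$ is supported in $[-1,1]$, convolution with $\zeta$ has operator norm at most $C\|\zeta\|_{\mathbb L^1}$, both for $\|\cdot\|_{g_0}$ and for the norm $\sup|\phi|/g_0$.*

*(b) If $\phi\in\mathbb L^2$ is supported in $[-2,2]$, then $\|\phi*g_0\|_{g_0}\le C\|\langle t\rangle^{-\delta}\mathcal F\phi\|$.*

*(c) Under (I), if $g,\tilde g\ge g_0/2$, the Kullback divergence between the laws of the sample under $(f,g)$ and $(\tilde f,\tilde g)$ is at most $Cn\|f*g-\tilde f*\tilde g\|_{g_0}^2$.*

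**Proof of Lemma 6.** By (L), $g_0(x+y)\le Cg_0(x)$ for $|y|\le1$. This gives (a). It also shows that the density of each $Y_v$ in (c) is at least $cg_0$. Bounding the Kullback divergence by the $\chi^2$ divergence then gives (c).

For (b), take a partition of unity $\chi_l=\chi(\cdot-l)$, $l\in\mathbb Z$, with $\chi\in\mathcal C_c^\infty$. We have
$$|\mathcal F(\chi_lg_0)(t)|\le Cg_0(l)\langle t\rangle^{-\delta}.$$
For large $|l|$ this follows by integration by parts. For the finitely many other $l$, it follows from $2\pi\mathcal F(\chi_lg_0)=\mathcal F\chi_l*G_0$.

The supports of the functions $\phi*(\chi_lg_0)$ have bounded overlap. Hence
$$\|\phi*g_0\|_{g_0}^2\le C\sum_l\frac{\|\phi*(\chi_lg_0)\|^2}{g_0(l)}\le C\|\langle t\rangle^{-\delta}\mathcal F\phi\|^2\sum_lg_0(l),$$
and the last sum is finite. □

**Proof of Theorem 2.** Choose an interior point $f=\omega u$ of $\mathcal K$ with smooth positive $u_d$. With a smooth cutoff, write $f=f_L+f_R$, where $f_L$ is supported in $[0,1/2]$ and $f_R$ in $[1/4,1]$. Lemma 1 gives
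$$|F_L|\le C\langle t\rangle^{-\alpha-1},\qquad|F_R|\le C\langle t\rangle^{-\beta-1},\qquad|(F_L)_q(t)|\ge c|t|^{-\alpha-1}\ \text{ for large }|t|.\tag{21}$$
Below, $\eta>0$ is a small constant and $n$ is large.

*First term of (3).* Let $T=\lceil n^{1/(2s+2\delta+2\gamma+1)}\rceil$ and $\vartheta=\eta T^{\alpha+1-s}$. Take a nonzero real $\phi\in\mathcal C_c^\infty(0,1/4)$, and put
$$\zeta_l(x)=\vartheta\,\phi^{(r)}\Big(Tx-\frac T8-\frac{l-1}4\Big)\quad(1\le l\le T),\qquad\zeta_\sigma=\sum_l\sigma_l\zeta_l .$$
The $\zeta_l$ have disjoint supports in $[1/8,3/8]$. The same is true of their derivatives and primitives of order $r$. By interpolation, for every real vector $\sigma$ and every $y\in[-r,r]$,
$$\|Z_\sigma\|^2=c\,\vartheta^2|\sigma|^2/T,\qquad\big\||t|^yZ_\sigma\big\|\le CT^y\|Z_\sigma\|.\tag{22}$$
For $\sigma\in\{0,1\}^T$, define
$$f_\sigma=f+\zeta_\sigma*f_L,\qquad g_\sigma=\sum_{j\ge0}(-\zeta_\sigma)^{*j}*g_0,\qquad\text{so that}\quad G_\sigma=\frac{G_0}{1+Z_\sigma}.$$

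We check that these pairs belong to the model. The function $\zeta_\sigma*f_L$ has integral zero and is supported in $[1/8,7/8]$, where $\omega$ is smooth and positive. Its $W^s$ norm is at most $C\eta$, by (21) and (22). Hence $f_\sigma\in\mathcal K$.

Next, $\|\zeta_\sigma\|_{\mathbb L^1}\le C\vartheta\to0$. By Lemma 6(a), $g_\sigma/g_0\to1$ uniformly, and also $G_\sigma/G_0\to1$ uniformly. The moments of $\zeta_\sigma$ of orders $0,\dots,k$ vanish, and $g_\sigma+\zeta_\sigma*g_\sigma=g_0$. So $g_\sigma$ has the same mass and first $k$ moments as $g_0$. Hence $g_\sigma\in\mathcal G$.

By (22) with $y=\pm1$ and Markov's inequality, half of the mass of $|Z_{\sigma-\sigma'}|^2$ lies in $cT\le|t|\le CT$. With (21), this gives
$$\|(f_\sigma-f_{\sigma'})_q\|^2\ge c\eta^2T^{-2s-1}|\sigma-\sigma'|^2 .$$

In the law of the data, the perturbation of the left part cancels:
$$F_\sigma G_\sigma=F_LG_0+F_RG_\sigma .$$
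If $\sigma$ and $\sigma'$ differ only in coordinate $l$, then
$$F_\sigma G_\sigma-F_{\sigma'}G_{\sigma'}=\pm\frac{F_RZ_lG_0}{(1+Z_\sigma)(1+Z_{\sigma'})}.$$
By Lemma 6(a), the two inverse factors act boundedly for $\|\cdot\|_{g_0}$. By Lemma 6(b) and (c), the Kullback divergence is at most
$$Cn\|\langle t\rangle^{-\beta-1-\delta}Z_l\|^2\le Cn\eta^2T^{-2s-2\delta-2\gamma-1}\le C\eta^2 .$$
Assouad's lemma (Tsybakov 2009, Theorem 2.12), applied to the vertex nearest to the estimator, gives the lower bound $cT^{-2s}$. This is the first term.

*Second term of (3).* If $2k+1\ge2\alpha$, the second term is smaller than the first, by (20). So assume that $j:=k+1<\alpha+1/2$.

Now let $T=n^{1/(2s+2\delta+2\beta)}$ and $\vartheta=\eta T^{1/2-s-j}$. Take real $\phi_+\in\mathcal C_c^\infty(1,2)$ and $\phi_-\in\mathcal C_c^\infty(-2,-1)$, each with integral one and vanishing moments of orders $1,\dots,r-1$. Put
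$$\zeta_\pm(x)=\vartheta T^{j+1}\phi_\pm^{(j)}(Tx),\qquad h=\zeta_+*f_L+\zeta_-*f_R .$$
We compare the pairs $(f+h,\ g_0)$ and $(f,\ g_0+\zeta_+*g_0)$.

We have $\|\zeta_+\|_{\mathbb L^1}\le C\vartheta T^j\to0$, and the moments of $\zeta_+$ of orders $0,\dots,k$ vanish. As above, $g_0+\zeta_+*g_0\in\mathcal G$.

The function $\zeta_+*f_L$ is smooth and supported in $[1/T,3/4]$. Its derivative of order $l$ is $O(\vartheta x^{\alpha-j-l})$. To see this, put all $j+l$ derivatives on $f_L$ when $x\ge4/T$, and on the kernel when $x<4/T$. Since $j\ge1$, it follows that
$$\big\|\big((\zeta_+*f_L)/\omega\big)^{(l)}\big\|\le C\vartheta T^{j+l-1/2},\qquad0\le l\le r .$$
The same argument applies to $\zeta_-*f_R$ at the right edge. By interpolation, $\|h/\omega\|_{(s)}\le C\eta$. Since $\int h=0$, we get $f+h\in\mathcal K$.

As $T\to\infty$, $h/\vartheta\to f^{(j)}$ locally uniformly on $(0,1)$. Since $f_q(x)\sim u_q(0)x^\alpha$ at zero and $\alpha>j-1$, the function $f_q$ is not a polynomial of degree less than $j$. Hence $\|h_q\|\ge c\vartheta$.

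The convolutions under the two hypotheses differ by $(\zeta_--\zeta_+)*f_R*g_0$. The moment conditions on $\phi_\pm$ give
$$|Z_+(t)-Z_-(t)|\le C\vartheta T^j\min(|t|/T,\ T/|t|)^r .$$
By Lemma 6 and (21), the Kullback divergence is at most
$$Cn\vartheta^2T^{2j-2\beta-2\delta-1}=C\eta^2 .$$
The two-point bound (Tsybakov 2009, Theorem 2.2) gives a risk of at least $c\vartheta^2=c\eta^2T^{-2s-2k-1}$. This is the second term. □

**Proof of Corollary 1.** The first assertion follows from Theorems 1 and 2.

If $g_0$ is known, minimize $\|\tilde F-\widehat P/G_0\|_{\mathbb L^2(-T,T)}$ over $\mathcal K$. By Lemma 3, the MISE is at most $C(T^{-2s}+T^{2\delta+1}/n)$. The choice $T=n^{1/(2s+2\delta+1)}$ gives the upper bound.

For the matching lower bound, use the vectors $f_\sigma$ above with the fixed noise $g_0$. Neighbouring transforms then differ by $\pm F_LZ_lG_0$, so the same computation applies with $\gamma$ replaced by zero.

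Finally, $r_n$ has the known-noise order exactly when $\gamma=0$ and
$$(2s+2k+1)(2s+2\delta+1)\ge2s(2s+2\delta+2\alpha).$$
This is the stated condition. □
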